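# Gradient Flow from Small Random Initialization Can Fail in Distributed Low-rank Matrix Recovery Despite Benign Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed low-rank matrix recovery, each agent keeps a copy of the left factor, and disagreement between the copies is penalized. For well-conditioned restricted strongly convex and smooth costs with a low-rank critical point, every critical point of this objective is known to be a global minimum or a strict saddle. We show that this cannot be improved to a convergence guarantee for gradient flow. We construct one noiseless factorization problem, with three agents and with true and search rank two, on which the flow diverges with probability tending to one as the scale of the Gaussian initialization tends to zero. The right factor it computes cannot be completed to an accurate factorization by any left factor. This holds for every fixed consensus weight $w\ge1$, however large, even if all agents start from the same left factor. We also show that when $k\ge2$ agents hold blocks whose rank equals the search rank, a balancing regularizer with any sufficiently small positive weight creates at least $2^k-2$ spurious local minima.

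## I. Introduction

A standard way to minimize $f(X)$ over matrices of rank at most $r$ is to substitute $X=UV^\top$ and run a local search on the factors. Li, Li, Zhu, Tang and Wakin [1] studied this approach when $f$ is restricted strongly convex and smooth, with condition number at most $3/2$, and has a critical point of rank at most $r$. They proved that all critical points of the factorized cost are global minima or strict saddles, without the balancing regularizer $\|U^\top U-V^\top V\|_F^2$. They obtained the same conclusion for a distributed objective with a consensus penalty. We ask how far their distributed result can be strengthened.

### A. Does Benign Geometry Imply Convergence?

For centralized gradient flow it does. The flow conserves $U^\top U-V^\top V$ [3], and its trajectories are bounded for matrix sensing under restricted isometry [4]. For exact factorization at the true rank, it reaches a global minimum from small Gaussian initialization with high probability [5].

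In the distributed setting the conservation law is lost. The convergence theorem of Zhu et al. [2, Theorem 9] is conditioned on the iterates remaining bounded. Later landscape theorems, both centralized [6], [7] and distributed [8], concern critical points, and so do not decide whether trajectories are bounded.

The closest negative results we know are the following. Josz and Li [4] give a matrix completion problem with benign critical points on which gradient descent is numerically seen to fail in some runs. Its cost is not restricted strongly convex. Hong et al. [9] show that discrete-time decentralized methods can diverge when the local gradients are not Lipschitz.

Our main result, Theorem III.2, proves failure in continuous time for the perfectly conditioned cost $\frac12\|X-X^\star\|_F^2$, on an explicit rank-two instance with three agents. For each fixed consensus weight $w\ge1$, the failure probability tends to one as the initialization shrinks. Thus the regime in which centralized convergence is proved becomes a regime of asymptotically certain failure.

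### B. Does the Balancing Regularizer Help?

The geometry of the regularized distributed problem was left open in [1, Section IV]. Theorem III.1 shows that it is not benign for any sufficiently small positive regularization weight, provided two agents hold blocks of rank $r$.

Both results involve a sign obstruction, similar to the one caused by the two components of the orthogonal group in synchronization (see [10]).

**Example I.1** (Two scalar agents). Consider
$$\tfrac12(u_1v_1-1)^2+\tfrac12(u_2v_2-1)^2+\tfrac w2(u_1-u_2)^2 .$$
At $u_1=-u_2=s$ and $v_1=-v_2=1/s$, the value $2ws^2$ is as small as we like. Below the level $1/2$ no variable can vanish, so a descent path from such a point keeps $v_1v_2<0$ forever. Along this path, $(uv_1-1)^2+(uv_2-1)^2\ge1$ for every common factor $u$.

Such valleys are easy to exhibit. The main work is to show that strongly coupled agents that start in agreement are driven into one.

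Section II sets up the problem, Section III contains the results and proofs, and Section IV concludes.

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a tuple of matrices, and $\|\cdot\|_2$ for the operator norm. Let $f(X)=\sum_{j=1}^Jf_j(X_j)$, where $X_j\in\mathbb R^{n\times m_j}$ are the column blocks of $X$. Agent $j$ holds $U^j\in\mathbb R^{n\times r}$ and $V_j\in\mathbb R^{m_j\times r}$. Let $\mathcal U$ and $V$ be the stacks of these matrices, and let $W$ stack $\mathcal U$ on top of $V$. On a connected network $\mathcal G$ with positive weights, the objective of [1] is, up to rescaling the weights,
$$g_d(W)=\sum_jf_j(U^jV_j^\top)+\frac12\sum_{\{i,j\}\in\mathcal G}w_{ij}\|U^i-U^j\|^2. \tag{1}$$
The penalty equals $\frac12\langle\mathcal U,L\mathcal U\rangle$, where $L$ is the graph Laplacian acting on the agent index.

We assume throughout that $f$ is $C^2$ and has a critical point $X^\star$ of rank at most $r$. We also assume that, for some $\beta\ge\alpha>0$,
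$$\alpha\|D\|^2\le\nabla^2f(X)[D,D]\le\beta\|D\|^2$$
whenever $\operatorname{rank}X\le2r$ and $\operatorname{rank}D\le4r$. If $\beta/\alpha\le3/2$, every critical point of (1) is a global minimum or a strict saddle [1, Corollary III.1].

Put $\operatorname{err}(W)^2=\sum_j\|U^jV_j^\top-X_j^\star\|^2$. Moving the $j$th block of $X^\star$ along the segment to $U^jV_j^\top$ keeps the rank at most $2r$. Taylor's formula, applied block by block, therefore gives
$$g_d(W)-f(X^\star)\ge\tfrac\alpha2\operatorname{err}(W)^2+\tfrac12\langle\mathcal U,L\mathcal U\rangle. \tag{2}$$

We study the gradient flow $\dot W=-\nabla g_d(W)$. By the Cauchy–Schwarz inequality,
$$\|W(t)-W(s)\|^2\le(t-s)\big(g_d(W(s))-g_d(W(t))\big),\qquad s\le t. \tag{3}$$
Hence the flow exists for all $t\ge0$, and $\|W(t)\|=O(\sqrt t)$. We also use the scaling identity behind the consensus result of [2]:
$$\langle\nabla_{\mathcal U}g_d,\mathcal U\rangle-\langle\nabla_Vg_d,V\rangle=\langle\mathcal U,L\mathcal U\rangle. \tag{4}$$
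Along the flow it gives $\frac d{dt}(\|V\|^2-\|\mathcal U\|^2)=2\langle\mathcal U,L\mathcal U\rangle$.

## III. Main Results

### A. Misoriented Valleys of the Distributed Landscape

Let $\mathcal J=\{j:\operatorname{rank}X_j^\star=r\}$, and suppose that $k=|\mathcal J|\ge2$. Put $\sigma=\min_{j\in\mathcal J}\sigma_r(X_j^\star)$, and let $\Phi\in\mathbb R^{n\times r}$ be an orthonormal basis of the column space of $X^\star$. On the set
$$\Omega=\{W:g_d(W)<f(X^\star)+\alpha\sigma^2/2\},$$
inequality (2) gives $\operatorname{err}(W)<\sigma$. Consequently,
$$\sigma_r(\Phi^\top U^j)\ge\frac{\sigma-\operatorname{err}(W)}{\|V\|}>0,\qquad j\in\mathcal J. \tag{5}$$

**Definition III.1.** For $W\in\Omega$ and $j\in\mathcal J$, let $s_j=\operatorname{sign}\det(\Phi^\top U^j)$. A point of $\Omega$ is *misoriented* if these signs are not all equal.

The distributed balancing regularizer can be built from one copy $U^j$, from the average of the copies, or from their stack. All three versions have the form
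$$\mathcal R(W)=\Big\|\sum_{i,j}c_{ij}(U^i)^\top U^j-V^\top V\Big\|^2,\qquad \bar c=\sum_{i,j}c_{ij}>0 .$$

**Theorem III.1.** *Under the assumptions above, the following hold.*

1. *If $W$ is misoriented, then $\|UV^\top-X^\star\|\ge\sigma$ for every $U\in\mathbb R^{n\times r}$.*
2. *A trajectory started at a misoriented point stays misoriented, and $\|V(t)\|\to\infty$. Moreover, $\int_0^T\operatorname{err}(W(t))\,dt\ge c\sqrt T$ for some $c>0$ and all large $T$.*
3. *For all sufficiently small $\mu>0$, the function $g_d+\frac\mu4\mathcal R$ has a spurious local minimum with each of the $2^k-2$ nonconstant sign patterns.*

*Proof.* **No common factor.** For $j\in\mathcal J$, let $\Psi_j$ be an orthonormal basis of the row space of $X_j^\star$. The determinant of $\Phi^\top P\Psi_j$ has a constant nonzero sign on the ball $\|P-X_j^\star\|<\sigma$. If $\|UV^\top-X^\star\|<\sigma$, this ball contains both $UV_j^\top$ and $U^jV_j^\top$. Then $s_j=\operatorname{sign}\det(\Phi^\top U)$ for all $j\in\mathcal J$, a contradiction.

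**Divergence.** The flow stays in $\Omega$, so the signs are constant. By (2), $\operatorname{err}$ stays below some $\sigma'<\sigma$. If $s_i\ne s_j$, the segment from $\Phi^\top U^i$ to $\Phi^\top U^j$ contains a singular matrix. So (5) gives $\|U^i-U^j\|\ge(\sigma-\sigma')/\|V\|$. Since the network is connected, (4) yields, for some $c_1>0$,
$$\|V(T)\|^2\ge-\|\mathcal U(0)\|^2+c_1\int_0^T\frac{dt}{\|V(t)\|^2}.$$
The integral diverges because $\|V(t)\|^2=O(t)$. Hence $\|V(T)\|\to\infty$.

The same inequality shows that $v(T)=\max_{t\le T}\|V(t)\|^2$ satisfies $v(T)\ge c_1T/v(T)-\|\mathcal U(0)\|^2$. Thus $v(T)\ge c_2\sqrt T$ for large $T$. On the other hand, the products $U^jV_j^\top$ are bounded and $\nabla f_j(X_j^\star)=0$, so
$$\tfrac d{dt}\|V\|^2=-2\sum_j\langle\nabla f_j(U^jV_j^\top),U^jV_j^\top\rangle\le C\operatorname{err}(W).$$
Integrating proves the second claim.

**Spurious minima.** Let $\tilde g=g_d+\frac\mu4\mathcal R$. Its minimum value is $f(X^\star)$, attained at a consensus factorization with $\bar c\,U^\top U=V^\top V$.

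The sublevel sets of $\tilde g$ are bounded. Indeed, on such a set the products $U^jV_j^\top$, the differences $U^i-U^j$ and $\mathcal R$ are bounded. With $U=U^1$, we get $V^\top V=\bar c\,U^\top U+O(1+\|U\|)$. Hence $\|V\|=O(1+\|U\|)$ and
$$UV_j^\top=U^jV_j^\top+(U-U^j)V_j^\top=O(1+\|U\|).$$
But $\|UV^\top\|^2=\langle U^\top U,V^\top V\rangle\ge\frac{\bar c}r\|U\|^4-O(1+\|U\|^3)$. So $U$, and hence $W$, is bounded.

Fix a nonconstant pattern $s$, and extend it by $s_j=1$ outside $\mathcal J$. With $D_j=\operatorname{diag}(s_j,1,\dots,1)$, define $W_s$ by
$$U^j=a\,\Phi D_j,\qquad V_j=a^{-1}(X_j^\star)^\top\Phi D_j .$$
Then $g_d(W_s)=f(X^\star)+O(a^2)$. Take $a$ small, and then $\mu$ small, so that $\tilde g(W_s)<f(X^\star)+\alpha\sigma^2/2$.

The points with pattern $s$ and $\tilde g\le\tilde g(W_s)$ form a nonempty compact subset of $\Omega$. A minimizer of $\tilde g$ on this set also minimizes $\tilde g$ on the open set of all points with pattern $s$, so it is a local minimum. Its copies disagree, so by (2) it is not a global minimum. ∎

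### B. Failure of Small Random Initialization

Let $n=r=2$. Take three agents, labelled $0,+,-$, on the complete graph with common edge weight $w$. Put
$$p=\frac1{\sqrt{10}}\begin{bmatrix}1\\3\end{bmatrix},\quad q=\frac1{\sqrt{10}}\begin{bmatrix}3\\-1\end{bmatrix},\quad B=2pp^\top+qq^\top=\begin{bmatrix}1.1&0.3\\0.3&1.9\end{bmatrix},$$
and $S=\operatorname{diag}(1,-1)$. The instance is
$$f(X)=\tfrac12\|X-X^\star\|^2,\qquad X_0^\star=100e_1,\quad X_+^\star=B,\quad X_-^\star=SB. \tag{6}$$
Here $\alpha=\beta=\sigma=1$ and $\operatorname{rank}X^\star=2$, so the geometry is benign by [1].

We write a column of $W$ as $x=(y,z)\in\mathbb R^{11}$, where $y=(y_0,y_+,y_-)$ is a column of $\mathcal U$ and $z=(z_0,z_+,z_-)$ is a column of $V$. Let $\mathcal H$ be any subspace of $\mathbb R^{11}$ that contains $\{y=0\}$. We initialize $W(0)=\varepsilon Z$, where the two columns of $Z$ are independent standard Gaussian vectors in $\mathcal H$. This covers independent entries, a common random left factor, and a zero left factor.

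**Theorem III.2.** *Fix $w\ge1$ and $\mathcal H$. For the instance (6), the probability that the gradient flow reaches a misoriented point tends to one as $\varepsilon\to0$. On this event, $\|V(t)\|\to\infty$ and*
$$\min_U\|UV(t)^\top-X^\star\|\ge1\quad\text{for all sufficiently large }t.$$

The proof follows the rank-by-rank picture of small initialization developed in [11]. The new feature is that the rank-one phase has no finite endpoint. During a plateau of length of order $\log(1/\varepsilon)$, the first columns of $U^+$ and $U^-$ turn towards $p$ and $Sp$. The consensus penalty then starts both second columns on the same side of the vertical axis. This makes $U^-$ nearly the mirror image of $U^+$.

We first fix notation and prove four lemmas. Write $G=g_d$, and identify a vector $x$ with the matrix $[x\ \ 0]$. Let $P_j=U^jV_j^\top$, $P(W)=(P_0,P_+,P_-)$ and $R_j=X_j^\star-P_j$. The flow is $\dot W=M(W)W$, where $M(W)$ is the symmetric matrix given by
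$$M(W)(y,z)=\big((R_jz_j-(Ly)_j)_j,\ (R_j^\top y_j)_j\big).$$
We have $P([x_1\ x_2])=P(x_1)+P(x_2)$, $\|P(W)\|\le\frac12\|W\|^2$ and $\lambda_{\max}(M(W))\le\sqrt{2G(W)}$. Also,
$$\|M(W)-M(W')\|_2\le\|P(W)-P(W')\|\le(\|W\|+\|W'\|)\|W-W'\|.$$
Expanding about the midpoint of $W$ and $W'$ gives, for $E=W-W'$,
$$\langle M(W)W-M(W')W',E\rangle=\tfrac12\langle(M(W)+M(W'))E,E\rangle-\|P(W)-P(W')\|^2. \tag{7}$$

The objective is invariant under the orthogonal involution
$$\tau(y_0,y_+,y_-,z_0,z_+,z_-)=(Sy_0,Sy_-,Sy_+,z_0,z_-,z_+).$$
Call $x$ *even* if $\tau x=x$ and *odd* if $\tau x=-x$. Let $W_o=\frac12(W-\tau W)$ be the odd part of $W$. Since $M(\tau W)=\tau M(W)\tau$, taking $W'=\tau W$ in (7) gives
$$\tfrac12\tfrac d{dt}\|W_o\|^2\le\langle M(W)W_o,W_o\rangle. \tag{8}$$
A similar estimate for $U-V$ is used in [5].

An even vector has $y_0=u_0e_1$ and is determined by the six coordinates of $(u_0,z_0,y_+,z_+)$. We call it *positive* if all six are positive. On even vectors,
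$$(Ly)_0=2w(u_0-y_{+,1})e_1,\qquad (Ly)_+=\big(w(y_{+,1}-u_0),\,3wy_{+,2}\big)^\top. \tag{9}$$

Finally, put $Q(y,z)=\|z\|^2-\|y\|^2$. Whatever the residuals $R_j$ are,
$$\dot x=-Mx\quad\Longrightarrow\quad\tfrac d{dt}Q(x)=-2\langle y,Ly\rangle\le0. \tag{10}$$
Let $M_0=M(0)$. Let $M_\infty$ be the matrix with residuals $R_0=0$, $R_+=qq^\top$ and $R_-=Sqq^\top$. These are the residuals of the unique best rank-one approximations of the three blocks, whose total loss is $1$.

**Lemma III.1.** *(a) $M_0$ has a simple largest eigenvalue $\theta>50$ with a positive unit eigenvector $\varphi$. Its other eigenvalues are at most $2$.*

*(b) $M_\infty$ has a simple largest eigenvalue $\theta_\infty\in(3/4,1]$ with an even unit eigenvector $\xi$, and $Q(\xi)>0$. Its other eigenvalues are less than $1/2$.*

*Proof.* Both matrices commute with $\tau$.

(a) The hyperplane $z_0=0$ contains all odd vectors, and on it $\langle M_0x,x\rangle\le2\|x\|^2$. The unit vector with $y_j=e_1/\sqrt6$, $z_0=1/\sqrt2$ and $z_\pm=0$ gives $\theta\ge100/\sqrt3$. So $\theta$ is simple and its eigenvector is even. By (9), in the six even coordinates $M_0$ is irreducible with nonnegative off-diagonal entries. The Perron–Frobenius theorem gives positivity.

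(b) Since $\|R_j\|_2\le1$, we have $\theta_\infty\le1$. The even unit vector with $y_j=e_1/\sqrt6$, $z_0=0$ and $z_\pm=q/2$ gives the value $\sqrt{3/5}>3/4$. On even vectors with $q^\top z_+=0$ the quadratic form is nonpositive, so only one even eigenvalue is positive.

For odd $x\neq0$, write $y_+=(a,b)^\top$ and $\zeta=q^\top z_+$. Then $\|x\|^2\ge2(a^2+b^2+\zeta^2)$ and $\langle y,Ly\rangle\ge6a^2$. Hence
$$\langle M_\infty x,x\rangle\le\frac{4\zeta(3a-b)}{\sqrt{10}}-6a^2\le\zeta^2+\frac25(3a-b)^2-6a^2\le\zeta^2+\frac{32}{35}(7a^2+b^2)-6a^2 .$$
This is less than $\frac12\|x\|^2$ unless $a=b=0$, and in that case the form is nonpositive.

Write $\xi=(y,z)$. The eigenvalue equation gives $\theta_\infty Q(\xi)=\langle y,Ly\rangle$. If this were zero, all $y_j$ would be equal, and $\theta_\infty y_0=-(Ly)_0=0$. Then $y=0$, and hence $z=0$, which is impossible. ∎

**Lemma III.2.** *If $\dot x=M(x)x$ and $x(0)$ is positive, then $G(x(t))\to1$.*

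*Proof.* The solution stays even. By (9), the derivative of each of the six coordinates is a nonnegative combination of the others plus a multiple of itself. So the solution stays positive.

The vector $y$ is bounded. Indeed, $\|y_j\|\|z_j\|$ and $\|y_i-y_j\|$ are bounded because $G$ is. So $\|y\|\to\infty$ along a sequence would force $z\to0$, whereas $\|z\|^2-\|y\|^2$ is nondecreasing by (4).

Since $\|\nabla G\|$ is square integrable and $\|x\|=O(\sqrt t)$, the time averages of $(1+\|x\|)\|\nabla G\|$ tend to zero. This quantity therefore tends to zero along a set $\mathcal T$ of times of density one. Along $\mathcal T$, identity (4) gives $Ly\to0$. Multiplying the blocks of the gradient by $y_j^\top$ and $z_j^\top$ then gives $R_jP_j^\top\to0$ and $R_j^\top P_j\to0$.

Thus every limit point of $P_j$ along $\mathcal T$ is zero or a term of the singular value decomposition of $X_j^\star$. Positivity leaves only $P_0\in\{0,100e_1\}$ and $P_+\in\{0,2pp^\top\}$. These four choices give the distinct values $1,5,5001,5005$ of $G$. Since $G(x(t))$ converges, $(P_0,P_+)$ converges along $\mathcal T$.

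It remains to exclude $P_j\to0$ along $\mathcal T$ for $j\in\{0,+\}$. Put $(a,b)=(u_0,z_0)$ if $j=0$, and $(a,b)=(p^\top y_+,p^\top z_+)$ if $j=+$. By positivity, $a\le\|y_j\|\le\sqrt{10}\,a$ and $b\le\|z_j\|\le\sqrt{10}\,b$. By (9),
$$\dot a\ge2b-3wa-\sqrt{10}\,\|P_j\|b,\qquad \dot b\ge2a-\sqrt{10}\,\|P_j\|a.$$
So $F=a+3wb$ satisfies $\dot F\ge(c-C\|P_j\|)F$ for constants $c,C>0$. If the bounded function $\|P_j\|$ tended to zero along $\mathcal T$, then $F$ would grow exponentially, contradicting (3). ∎

For $x\in\mathbb R^{11}$, now write $a(x)=|\langle\xi,x\rangle|$ and $b(x)=\|x-\langle\xi,x\rangle\xi\|$. Let $\mathcal C$ be the cone $\{b\le a\}$.

**Lemma III.3.** *There are $\kappa,\omega\in(0,1)$, depending only on $w$, with the following properties. Let $M(t)$ be continuous and symmetric, with $\|M(t)-M_\infty\|_2\le\kappa$ on an interval $I$.*

*(a) $\langle M(t)x,x\rangle\le\frac12\|x\|^2$ for every odd $x$.*

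*(b) $\mathcal C$ is forward invariant for $\dot x=M(t)x$. Inside $\mathcal C$ we have $\dot a\ge\frac34a$, and outside it $\dot b\le\frac12b$.*

*(c) If $I=[t_1,\infty)$, then $\dot\psi=-M(t)\psi$ has a solution with $\|\psi(t_1)\|=1$, $Q(\psi(t_1))\ge\omega$ and $\|\psi(t)\|\le2e^{-\frac34(t-t_1)}$ on $I$.*

*Proof.* Let $\theta'<1/2$ be the second eigenvalue of $M_\infty$. Odd vectors are orthogonal to $\xi$, which gives (a) for small $\kappa$. Since $Q(\xi)>0$, we can choose $d\in(0,1]$ and $\omega$ such that $Q(x)\ge\omega\|x\|^2$ whenever $b\le da$. Along solutions,
$$\dot a\ge\theta_\infty a-\kappa(a+b),\qquad\dot b\le\theta'b+\kappa(a+b).$$
For small $\kappa$ these inequalities give (b), and also the invariance of $\{b\le da\}$.

For (c), solve the equation backwards from $\psi(T)=\xi$. In reversed time the statements just proved apply. So $\psi$ stays in $\{b\le da\}$, and $a(\psi(t))\le e^{-\frac34(t-t_1)}a(\psi(t_1))$. Normalize at $t_1$ and let $T\to\infty$ along a subsequence. ∎

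**Lemma III.4.** *For every $\Delta>0$ there is $\gamma>0$ such that*
$$\tfrac14\le G(W)\le1-\Delta,\quad(1+\|W\|)\|W_o\|\le\gamma\quad\Longrightarrow\quad(1+\|W\|)\|\nabla G(W)\|\ge\gamma .$$

*Proof.* Otherwise there is a sequence in this range of $G$ along which both products tend to zero and $P(W)$ converges. By (4), the penalty tends to zero. Since $\|P(W)-P(\tau W)\|\to0$, the limit satisfies $P_-=SP_+$ and $P_0=se_1$ for some $s$. Multiplying $\nabla_{V_j}G$ by $V_j^\top$ shows that it also satisfies $R_j^\top P_j=0$.

The limit of $G$ is $\frac12\|R_0\|^2+\|R_+\|^2<1$. Hence $P_+$ is invertible, and so $R_+=0$. Also $s(100-s)=0$ and $s\ne0$, so $R_0=0$. Thus $G\to0$, a contradiction. ∎

### C. Proof of Theorem III.2

By Theorem III.1, it suffices to show that the flow reaches a misoriented point. Write $W=[x_1\ x_2]$ and $\ell=\log(1/\varepsilon)$.

We first choose constants that depend only on $w$. Take $\kappa$ and $\omega$ from Lemma III.3. By compactness and the uniqueness of the best rank-one approximations, there is $\delta\in(0,\frac12]$ such that
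$$G(W)\le1+\delta^2,\quad\|x_2\|\le\delta\quad\Longrightarrow\quad\|M(W)-M_\infty\|_2\le\kappa,\quad\|M(x_1)-M_\infty\|_2\le\kappa. \tag{11}$$
Take $\gamma$ from Lemma III.4 with $\Delta=\delta^2/8$. Choose $\eta\in(0,\delta^2/24]$ with $4\eta e^{2/\gamma}/\gamma^2\le1/10$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H$. The $z$-part of $\varphi$ is nonzero, so $\tilde\varphi=\Pi\varphi/\|\Pi\varphi\|$ is defined. Write $Z=\tilde\varphi h^\top+Z_\perp$, where $h\sim N(0,I_2)$ is independent of $Z_\perp$.

Right multiplication by an orthogonal matrix commutes with the flow and preserves misorientation. Rotating $h$ onto the first axis, we may assume that the columns of $Z$ are $Z_1=\|h\|\tilde\varphi+Z_1'$ and $Z_2$. Here $\|h\|$, $Z_1'$ and $Z_2$ are independent, and the last two are standard Gaussian in $\mathcal H\cap\varphi^\perp$.

Fix $K\ge1$ and work on the event
$$\mathcal A_K=\{\langle\varphi,Z_1\rangle\ge1/K,\ \|Z_1\|\le K,\ \|Z_2\|\le K\}.$$
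Its probability tends to one as $K\to\infty$. Below, $C$ denotes constants that depend only on $w$ and $K$, and $\varepsilon$ is sufficiently small in terms of $w$ and $K$.

**Step 1: Reaching the plateau.**

Choose $\rho>0$ so small that the compact set $\mathcal K$ of even vectors within distance $K^6\rho^3$ of $\rho\varphi$ contains only positive vectors. By Lemma III.2, compactness and the monotonicity of $G$, there is a time $T$ at which every trajectory from $\mathcal K$ has $G<1+\eta$.

Define $t_0$ by $\varepsilon\langle\varphi,Z_1\rangle e^{\theta t_0}=\rho$, and put $t_1=t_0+T$. Then $t_1=\ell/\theta+O(1)$. Since $\theta>50$, we have $\varepsilon e^{2t_1}\le C\varepsilon^{0.96}$.

The identity $\langle M(W)W,W\rangle=\langle M_0W,W\rangle-2\|P(W)\|^2$ gives
$$\|W(t)\|\le2K\varepsilon e^{\theta t}\le2K^2\rho e^{\theta(t-t_0)}.$$
Hence $m(t)=\|M(W(t))-M_0\|_2$ is at most $Ce^{-2\theta(t_1-t)}$. Since $Z_2\perp\varphi$, Duhamel's formula yields
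$$e^{-2t}\|x_2(t)\|\le K\varepsilon+\int_0^te^{(\theta-2)(t-s)}m(s)\,e^{-2s}\|x_2(s)\|\,ds.$$
For $t\le t_1$, the kernel $e^{(\theta-2)(t-s)}m(s)$ is at most $Ce^{-\theta(t_1-s)}$, which has a bounded integral. Also, by (8) and Lemma III.1(a), $\|W_o\|$ grows at rate at most $2+m(t)$. Grönwall's inequality therefore gives
$$\|x_2(t)\|+\|W_o(t)\|\le C\varepsilon^{0.96},\qquad0\le t\le t_1. \tag{12}$$

Duhamel's formula for $x_1$ gives
$$\|x_1(t_0)-\rho\varphi\|\le K\varepsilon e^{2t_0}+2K^6\rho^3/\theta\le K^6\rho^3 .$$
So the even part of $x_1(t_0)$ lies in $\mathcal K$. By (12), $W(t_0)$ is within $o(1)$ of $\mathcal K\times\{0\}$. Continuity of the flow over the fixed time $T$ now shows that
$$G(W(t_1))\le1+\eta,\qquad\|W(t_1)\|\le C. \tag{13}$$

**Step 2: The second column enters the cone $\mathcal C$.**

We must show that $x_2$ does not miss the direction $\xi$. Let $\hat x$ be the rank-one trajectory with $\hat x(0)=\varepsilon Z_1$. Step 1 with $Z_2=0$ shows that $\hat x$ satisfies (13). By (11), Lemma III.3(c) applies to $M(\hat x(t))$ on $[t_1,\infty)$. Extend the resulting solution of $\dot\psi=-M(\hat x)\psi$ to $[0,\infty)$. It does not depend on $Z_2$.

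By (10), $Q(\psi(0))\ge\omega$. Since $\mathcal H\supset\{y=0\}$, this gives $\|\Pi\psi(0)\|\ge\sqrt\omega$. Next, $\langle\psi,\hat x\rangle$ is constant in time. It tends to zero, because $\psi$ decays exponentially and $\|\hat x\|=O(\sqrt t)$. Hence $\Pi\psi(0)\perp Z_1$.

Write $\Pi\psi(0)=\lambda\tilde\varphi+\nu$ with $\nu\in\mathcal H\cap\varphi^\perp$. Orthogonality to $Z_1$ gives $|\lambda|\le K^2\|\nu\|$, so $\|\nu\|\ge\sqrt\omega/(1+K^2)$. Given $Z_1$, the variable $\langle\psi(0),Z_2\rangle$ has law $N(0,\|\nu\|^2)$. After discarding an event of probability at most $1/K$, we therefore have
$$|\langle\psi(0),x_2(0)\rangle|\ge\varepsilon/C. \tag{14}$$

We next show that this pairing changes by only $o(\varepsilon)$ up to time $t_2=t_1+\ell/5$. Its derivative is
$$\tfrac d{dt}\langle\psi,x_2\rangle=\langle\psi,(M(W)-M(\hat x))x_2\rangle. \tag{15}$$
Put $E=x_1-\hat x$, so that $E(0)=0$. Let $\Lambda(t)$ be the larger of the top eigenvalues of $M(x_1)$ and $M(\hat x)$. By (7) and the bounds preceding it,
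$$\tfrac d{dt}\|E\|\le\Lambda\|E\|+\|x_2\|^2\|x_1\|,$$
$$\|M(W)-M(\hat x)\|_2\le(\|x_1\|+\|\hat x\|)\|E\|+\|x_2\|^2 .$$

On $[0,t_1]$, both $\|x_1\|$ and $\|\hat x\|$ are at most $Ce^{-\theta(t_1-t)}$, and $\Lambda\le\theta+Ce^{-2\theta(t_1-t)}$. Hence $\|\psi\|\le C/\varepsilon$, and (12) gives $\|E\|\le C\ell\varepsilon^{1.92}$. So (15) is at most $C\ell\varepsilon^{1.88}$ in absolute value.

For $t\ge t_1$ we have $G\le2$, so $\lambda_{\max}(M(W))\le2$. On $[t_1,t_2]$ we have $e^{2(t-t_1)}\le\varepsilon^{-0.4}$, and hence $\|x_2\|\le C\varepsilon^{0.56}$. Then (11) gives $\Lambda\le2$, and (3) gives $\|x_1\|+\|\hat x\|\le C\sqrt\ell$. It follows that $\|E\|\le C\ell^{3/2}\varepsilon^{0.72}$. Since $\|\psi\|\le2$ here, (15) is at most $C\ell^2\varepsilon^{1.28}$ in absolute value.

Thus (14) still holds at time $t_2$, with a larger $C$. Since $\|\psi(t_2)\|\le2\varepsilon^{0.15}$, we obtain
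$$\|x_2(t_2)\|\ge\varepsilon^{0.85}/C. \tag{16}$$
If $x_2(t_2)\notin\mathcal C$, then by invariance $x_2$ lies outside $\mathcal C$ throughout $[t_1,t_2]$. Lemma III.3(b) and (12) would then give $\|x_2(t_2)\|\le C\varepsilon^{0.96}e^{\ell/10}=C\varepsilon^{0.86}$, contradicting (16). Hence $x_2(t_2)\in\mathcal C$.

**Step 3: Leaving the plateau.**

Let $t_3$ be the first time after $t_2$ at which $\|x_2\|=\delta$. Until then (11) applies, so $x_2$ stays in $\mathcal C$ and $a=a(x_2)$ satisfies $\dot a\ge\frac34a$. By (16),
$$t_3-t_1\le\tfrac15\ell+\tfrac43\cdot0.85\,\ell+C=\tfrac43\ell+C .$$
On $[t_1,t_3]$ the odd part grows at rate at most $1/2$, by (8) and Lemma III.3(a). Therefore
$$\|W_o(t_3)\|\le C\varepsilon^{0.96-2/3}\le C\varepsilon^{1/4}. \tag{17}$$

On $[t_2,t_3]$ we have $-\dot G\ge\dot a^2\ge\frac34a\dot a$. Since $a$ increases from $o(1)$ to at least $\delta/\sqrt2$,
$$G(W(t_3))\le1+\eta-\tfrac3{16}\delta^2+o(1)\le1-\delta^2/8. \tag{18}$$

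We also need to bound $\|W(t_3)\|$. The Eckart–Young theorem gives $\|R_\pm\|\ge1-\frac12\|x_2\|^2$, so $G\ge1-\|x_2\|^2$ whenever $\|x_2\|\le1$. In particular, $G(W(t_3))\ge3/4$.

Let $t'\in(t_2,t_3)$ be the first time after $t_2$ at which $\|x_2\|=\sqrt\eta$. On $[t_1,t']$ the objective drops by at most $2\eta$. Moreover, $t_3-t'\le C$ because $a$ grows exponentially. Applying (3) to both intervals gives
$$1+\|W(t_3)\|\le C+\sqrt{\tfrac83\eta\ell}\le2\sqrt{\eta\ell}. \tag{19}$$

**Step 4: Crossing the barrier.**

By (17) and (19), $(1+\|W\|)\|W_o\|=o(1)$ at time $t_3$. Let $t_4\le\infty$ be the first later time at which $G=1/4$ or $(1+\|W\|)\|W_o\|=\gamma$. On $[t_3,t_4)$, inequality (18) and Lemma III.4 give
$$\tfrac d{dt}\log(1+\|W\|)\le\frac{\|\nabla G\|}{1+\|W\|}\le\frac{\|\nabla G\|^2}\gamma=-\frac{\dot G}\gamma .$$
Hence $1+\|W\|\le2e^{1/\gamma}\sqrt{\eta\ell}$ on this interval. Using Lemma III.4 again, and the choice of $\eta$,
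$$-\dot G\ge\frac{\gamma^2e^{-2/\gamma}}{4\eta\ell}\ge\frac{10}\ell .$$
So $t_4-t_3\le\ell/10$. By (8), the odd part grows at rate at most $2$, and (17) gives $\|W_o(t_4)\|\le C\varepsilon^{1/20}$. Thus $(1+\|W\|)\|W_o\|=o(1)$ at time $t_4$, which forces $G(W(t_4))=1/4$.

In particular, $W(t_4)\in\Omega$ and $\operatorname{err}(W(t_4))\le1/\sqrt2$. At this time, (5) with $\Phi=I$ and the definition of $W_o$ give
$$\sigma_2(SU^+)\ge\frac{1-1/\sqrt2}{\|W\|},\qquad\|U^--SU^+\|\le2\|W_o\|=o(1/\|W\|).$$
Hence $\det U^-$ has the sign of $\det(SU^+)=-\det U^+$, and $W(t_4)$ is misoriented.

For all small $\varepsilon$, this happens with probability at least $\Pr(\mathcal A_K)-1/K$. Letting $K\to\infty$ completes the proof. ∎

The condition $w\ge1$ is a normalization. Multiplying $X^\star$ and $w$ by the same positive constant only rescales $W$ and time. The order of limits does matter: the weight is fixed first, and we do not estimate how small $\varepsilon$ must be in terms of $w$.

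The misoriented set is open, and Euler's method converges on bounded time intervals. So for fixed $w$ and $\varepsilon$, gradient descent with a sufficiently small step also enters this set, up to an arbitrarily small loss of probability. It can leave only by a step along which $g_d$ climbs back to $1/2$. We make no further claim about constant-step methods, including that of [2], in which the weights depend on the step size.

## IV. Conclusion

The benign geometry of distributed low-rank matrix recovery cannot be upgraded to a convergence guarantee for gradient flow. On one noiseless rank-two problem with three agents, and for every fixed weight $w\ge1$, small Gaussian initialization leads into a valley without critical points, with probability tending to one. Such valleys exist under the assumptions of Section II whenever two agents hold blocks of rank $r$, and a weak balancing regularizer places a spurious local minimum in each nonconstant sign class.
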